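# SHARP RECOVERY THRESHOLDS FOR CONVEX COMPOSITE ESTIMATION WITH $K$ MODELS UNDER GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Composite M-estimation fits several coefficient vectors to one dataset and couples them through a penalty. We determine what each additional vector can contribute to sparse recovery, for independent Gaussian covariates, independent coefficients, and $n/p\to\delta<1$. We allow any convex loss and any convex penalty that treats the covariates symmetrically, subject to growth and boundedness conditions, and we require accuracy of all near-minimizers. For signals with symmetric, log-uniform amplitudes of large dynamic range, we find the exact noiseless recovery threshold for every number $K$ of vectors. The first threshold is the Donoho–Tanner curve, and the thresholds increase strictly to one observation per nonzero coefficient. Each is attained by one linear program, made of absolute-deviation losses, lasso penalties, and penalties on pairwise differences. We also prove a converse for every sparse coefficient distribution. As $\delta\to0$ with $K=o\{\log(1/\delta)\}$, recovery of $s$ nonzero coefficients requires $(2/K)s\log(p/s)\{1+o(1)\}$ observations, and the constant $2/K$ is attained by the signals above.

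*Key words and phrases:* Composite loss function, convex relaxation, fusion penalty, lasso, overlapping, phase transition, sparsity.

## 1. Introduction

A regression dataset can be described by several linear models at once. Given observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\ldots,n$, Shin, Fine, and Liu (2016) proposed estimating $K$ coefficient vectors jointly from an objective of the form

$$
\sum_{k=1}^K\sum_{i=1}^n \ell_k(y_i,x_i^T\beta_k)+\sum_{k=1}^K\sum_{j=1}^p\varrho_k(|\beta_{kj}|)+\sum_{k<k'}\sum_{j=1}^p\varrho_{kk'}(|\beta_{kj}-\beta_{k'j}|).\tag{1.1}
$$

Earlier composite estimators imposed complete overlap, $\beta_1=\cdots=\beta_K$ (Zou and Yuan (2008); Bradic, Fan, and Wang (2011)). The last term of (1.1) lets the models exchange information while remaining distinct. Shin, Fine, and Liu proved an oracle property for fixed $p$ and left high dimensions for future work.

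When $p>n$, the basic question is how much such an exchange can achieve. The lasso recovers $s$ nonzero coefficients from about $2s\log(p/s)$ noiseless Gaussian observations, and its exact threshold is the curve of Donoho (2006) and Donoho and Tanner (2009). A completely overlapping estimator has one coefficient vector, however many losses it combines. For one vector and least squares loss, Celentano and Montanari (2022) established a barrier for symmetric convex penalties. Tan, Yang, and Rush (2026) studied this barrier for rotationally invariant designs. These results do not constrain an objective with two or more coupled vectors. The asymptotics of particular objectives with a matrix parameter can be computed (Loureiro et al. (2021); Asgari, Montanari, and Saeed (2025)), but such calculations do not identify the best objective.

Sequential procedures are known to improve on the lasso. They include reweighted $\ell_1$ minimization (Candès, Wakin, and Boyd (2008); Zou and Li (2008)), recovery with partly known support (Vaswani and Lu (2010)), and iterative support detection, which exploits rapidly decaying amplitudes (Wang and Yin (2010)). Khajehnejad et al. (2015) proved that two stages pass the Donoho–Tanner curve for certain amplitude distributions. These results concern particular algorithms and give no matching limit on other uses of the same number of fits.

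We give such limits for jointly convex objectives. We work with a Gaussian design, independent coefficients, $n/p\to\delta\in(0,1)$, and a fraction $\varepsilon$ of nonzero coefficients. The loss and penalty need not be separable or smooth, and the $K$ vectors can interact in any convex way. We assume symmetry in the covariates and the growth and boundedness conditions of Section 2, and we judge an objective by its near-minimizers. There are two main results.

First, for symmetric log-uniform amplitudes of large dynamic range, the optimal noiseless threshold with $K$ models is an explicit curve $\varepsilon_K(\delta)$. The curves satisfy

$$
\varepsilon_1(\delta)<\varepsilon_2(\delta)<\cdots\uparrow\delta,
$$

and $\varepsilon_1$ is the Donoho–Tanner curve. Below $\varepsilon_K$, a linear program of the form (1.1) recovers the coefficients exactly. Above it, every estimator in the class fails, and we find the exponent of the smallest risk.

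Second, no sparse coefficient distribution permits a better leading constant. As $\delta\to0$ with $K=o\{\log(1/\delta)\}$, the least sample size for noiseless recovery, over all these estimators and all distributions with $\varepsilon\le1/2$, is

$$
n\sim\frac2K\,s\log\frac ps.\tag{1.2}
$$

In this regime, each added model can recover as many further coefficients as the lasso recovers by itself, and no more.

Our construction builds on the sequential ideas cited above. The main contribution is the pair of converses, in which no ordering of the models is assumed.

Section 2 defines the estimators and reduces them to a problem in $\mathbb R^K$. Section 3 presents the linear program and the two theorems. Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Convex Composite M-estimators

### 2.1. Models and notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\|\cdot\|$ for the operator norm. We observe $X$ and

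$$
y=X\beta^0+w.
$$

The $n\times p$ matrix $X$ has independent $N(0,1/n)$ entries. The coordinates of $\beta^0$ are independent draws from a law $\pi$ with finite, positive variance. The coordinates of $w$ are independent draws from a law with finite second moment, possibly the point mass at zero. The three objects are independent. We first let $p\to\infty$ and $n/p\to\delta\in(0,1)$, with $K$ and the two laws fixed. All other limits are taken afterwards.

Collect the coefficient vectors as the columns of $B\in\mathbb R^{p\times K}$, and let $B_j\in\mathbb R^K$ be the $j$th row. A *$K$-model estimator* consists of objectives

$$
F(B)=\ell(y,XB)+\rho(B)\tag{2.1}
$$

and a fixed Lipschitz function $\varphi:\mathbb R^K\to\mathbb R$. It reports the vector $\varphi(B)$ with coordinates $\varphi(B_j)$. For example, $\varphi$ can select one model, average the models, or threshold them. The functions $\ell$ and $\rho$ may change with $p$. We assume the following, for a constant $C$ that does not.

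**A1.** The functions $\ell(y,\cdot)$ and $\rho$ are finite and convex, and $\rho$ is invariant under permutations of the rows of $B$.

**A2.** The subgradients of $\ell(y,\cdot)$ at $U$ have norm at most $C(\sqrt p+|y|+|U|)$. Those of $\rho$ at $B$ have norm at most $C(\sqrt p+|B|)$.

**A3.** With probability tending to one, $F$ has a minimizer with $|B|\le C\sqrt p$.

The dependence of $\ell$ on $y$ need only be measurable. Conditions A1 and A2 cover squared, Huber, and check losses, as well as lasso, group, fusion, and sorted $\ell_1$ penalties with bounded weights. Complete overlap corresponds to $K=1$.

The *risk* of an estimator is the infimum of the numbers $r$ for which, for some $\zeta>0$,

$$
P\Big(|\varphi(B)-\beta^0|^2\le rp\ \text{ for every $B$ with }F(B)\le\inf F+\zeta p\Big)\to1.\tag{2.2}
$$

Thus accuracy must survive a small optimization error. If $\rho$ is strongly convex uniformly in $p$, this is the usual upper limit in probability of the mean squared error of the minimizer. Let $\mathcal R_K(\pi,\delta)$ be the infimum of the risk over all $K$-model estimators. These may be designed with knowledge of $\pi$, $\delta$, and the noise law.

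### 2.2. Reduction to a $K$-dimensional problem

Let $\beta\sim\pi$. Write $\operatorname{mmse}(\nu)$ for the least mean squared error in estimating $\beta$ from $\sqrt\nu\,\beta+Z$, where $Z$ is an independent standard normal variable. This function is nonincreasing, and it is positive for finite $\nu$.

**Lemma 1.** *Suppose that $\mathcal R_K(\pi,\delta)<r$. There exist $\theta\in\mathbb R^K$, a matrix $S=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_K^2)$ with $\sigma_1\ge\cdots\ge\sigma_K>0$, and a convex function $\Phi$ on $\mathbb R^K$ with Lipschitz gradient $h$, for which the following holds. If $\xi\sim N(0,S)$ is independent of $\beta$ and $u=\theta\beta+\xi$, then*

$$
E\{h(u)-\xi\}\{h(u)-\xi\}^T\preceq\delta S,\tag{2.3}
$$

*and $\operatorname{mmse}(\theta^TS^{-1}\theta)\le r$.*

The estimator therefore sees each coefficient through $K$ Gaussian channels, and a monotone map must be able to reconstruct the channel noise. For small $\delta$ this limits the signal-to-noise ratio $\theta^TS^{-1}\theta$. The difficulty is that the variances $\sigma_k^2$ can be of very different orders, so that standardizing the channels destroys monotonicity. This is also how additional models help.

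## 3. Recovery Thresholds for $K$ Models

Let $\psi(\lambda)=E(|Z|-\lambda)_+^2$. For $0\le a\le e\le1$, define

$$
\Delta_\lambda(a,e)=e+(e-a)\lambda^2+(1-e)\psi(\lambda),\qquad \Delta(a,e)=\inf_{\lambda\ge0}\Delta_\lambda(a,e).
$$

This is the usual Gaussian distance formula for $\ell_1$ recovery (Stojnic (2009); Chandrasekaran et al. (2012)), when a fraction $e$ of the coefficients is nonzero and a fraction $a$ is known to be so. Set

$$
\varepsilon_0=0,\qquad \Delta(\varepsilon_{k-1},\varepsilon_k)=\delta,\quad k\ge1.\tag{3.1}
$$

**Lemma 2.** *The recursion (3.1) defines a unique sequence $\varepsilon_k=\varepsilon_k(\delta)$, which increases strictly to $\delta$. Moreover:*

(a) *$\Delta(a,e)>\delta$ whenever $a\le\varepsilon_{k-1}$ and $e>\varepsilon_k$;*

(b) *$\Delta(\kappa\varepsilon_{k-1},\kappa\varepsilon_k)<\delta$ for $0<\kappa<1$;*

(c) *if $l=\log(1/\delta)>1$, then $\varepsilon_K\ge K\delta(1-1/l)/(K+2l+2\log l)$.*

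At $\delta=1/2$, the first three values are approximately $0.19$, $0.29$, and $0.35$.

To attain these values, put $c_k=2^{K-k}$ and minimize

$$
\sum_{k=1}^K\eta^k\Big\{M|c_ky-X\beta_k|_1+|\beta_k|_1\Big\}+\sum_{k=2}^K\eta^k\sum_{j=1}^p\big(|\beta_{kj}-\beta_{k-1,j}|-T_k\big)_+.\tag{3.2}
$$

Here $\eta,M,T_2,\ldots,T_K$ are positive tuning constants, and we report the last vector $\hat\beta_K$. This is a linear program of the form (1.1).

Model $k-1$ targets twice the coefficient vector of model $k$. Where it has found a large coefficient, the fusion term pulls model $k$ away from zero with exactly the force of the lasso penalty. The shrinkage on that coefficient is cancelled, and model $k$ can resolve smaller coefficients. The same cancellation occurs between iterations of the concave-convex algorithm of Kim, Choi, and Oh (2008). Here it occurs within one convex objective.

Let $\pi_{\varepsilon,L}$ be the law of a variable that is zero with probability $1-\varepsilon$ and otherwise equals $\pm\exp(-LU)$, with a fair sign and an independent $U$ uniform on $[0,1]$. Its dynamic range is $\exp(L)$.

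**Theorem 1.** *Fix $K\ge1$ and $\delta,\varepsilon\in(0,1)$. Let $\pi=\pi_{\varepsilon,L}$, and suppose that $E|w_1|\le\exp(-L)$.*

(a) *If $\varepsilon<\varepsilon_K(\delta)$, there are constants $L_0$ and $C$ such that, for $L\ge L_0$, the program (3.2) can be tuned so that with probability tending to one every minimizer satisfies*

$$
|\hat\beta_K-\beta^0|\le C|w|_1/\sqrt p.
$$

*Without noise, recovery is exact and $\mathcal R_K(\pi_{\varepsilon,L},\delta)=0$.*

(b) *If $\varepsilon>\varepsilon_K(\delta)$, then $\mathcal R_K(\pi_{\varepsilon,L},\delta)>0$ for all large $L$, and*

$$
\lim_{L\to\infty}\frac{-\log\mathcal R_K(\pi_{\varepsilon,L},\delta)}{2L}=\frac{\varepsilon_K(\delta)}{\varepsilon}.
$$

*The same limit holds if the infimum of the risk is taken only over the programs (3.2).*

The tuning depends only on $(K,\delta,\varepsilon,L)$. Part (b) says that the best $K$-model estimator resolves the largest $\varepsilon_K(\delta)p$ coefficients, to first order as $L\to\infty$. It also shows that the hierarchy is strict. For every $K$, there are signals that a linear program with $K+1$ models recovers exactly and for which all $K$-model estimators have risk bounded away from zero.

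Other amplitude distributions could be easier. For example, a penalty can exploit known signs or a finite set of possible values. The next theorem shows that no such structure improves the leading constant in the sparse regime. Let $\varepsilon_K^*(\delta)$ be the supremum of $P(\beta\ne0)$ over all $\pi$ with $P(\beta\ne0)\le1/2$ and $\mathcal R_K(\pi,\delta)=0$ in the noiseless model.

**Theorem 2.** (a) *Let $\delta\le1/2$ and $l=\log(1/\delta)$, and suppose that*

$$
R^2:=2l-2\log(2l)-6K>25K.
$$

*Let $\pi$ be any coefficient law with $P(\beta\ne0)\le1/2$, and let the noise law be arbitrary as in Section 2.1. If $t>0$ satisfies*

$$
P(|\beta|\ge t)>\frac{K\delta}{(R-5\sqrt K)^2},
$$

*then $\mathcal R_K(\pi,\delta)\ge\operatorname{mmse}(R^2/t^2)>0$.*

(b) *As $\delta\to0$ with $K=o\{\log(1/\delta)\}$,*

$$
\varepsilon_K^*(\delta)\sim\varepsilon_K(\delta)\sim\frac{K\delta}{2\log(1/\delta)}.
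$$

With $s=\varepsilon_K^*(\delta)p$, we have $\log(p/s)\sim\log(1/\delta)$, so part (b) is the precise form of (1.2). In particular, no fixed number of models removes the logarithmic factor from the sample size, whatever the amplitude distribution.

## 4. Concluding Remarks

For the convex estimators considered here, the number of coefficient vectors fitted to the data governs the best possible sparse recovery. Combining many losses under complete overlap leaves one in the case $K=1$. Keeping $K$ vectors distinct and penalizing their differences can divide the required sample size by $K$, and no more elaborate convex coupling improves that factor in the sparse limit.

The converse in Theorem 2 holds for all sparse amplitude distributions, whereas attainment is proved for signals of large dynamic range. We do not claim the same gain for every signal. Our results also leave aside correlated designs, $K$ growing with $p$, nonconvex penalties, and penalty weights computed from additional pilot fits. The exact threshold for a general amplitude distribution at fixed $K$ and $\delta$ is not determined here.

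## Appendix: Proofs

We use Gaussian integration by parts and four standard results.

* **Poincaré inequality.** If $z$ has independent $N(0,1/n)$ entries, then $\operatorname{Var}f(z)\le n^{-1}E|\nabla f(z)|^2$.
* **Second-order Stein identity** (Bellec and Zhang (2021)). For such $z$ and a smooth vector field $f$ with square-integrable Jacobian,
$$
E\{z^Tf-n^{-1}\operatorname{div}f\}^2=n^{-1}E|f|^2+n^{-2}E\operatorname{tr}\{(\nabla f)^2\}.
$$
* **Gaussian min-max comparison** (Gordon (1988); Thrampoulidis, Oymak, and Hassibi (2015)). For compact sets $\mathcal T,\mathcal U$ and independent standard Gaussian vectors $g,g'$,
$$
P\Big(\min_{x\in\mathcal T}\max_{v\in\mathcal U}\sqrt n\,v^TXx<t\Big)\le2P\Big(\min_{x\in\mathcal T}\max_{v\in\mathcal U}\{|x|g^Tv-|v|g'^Tx\}\le t\Big).
$$
* **Rockafellar's theorem** (Rockafellar (1970, Theorem 24.8)). A cyclically monotone subset of $\mathbb R^K\times\mathbb R^K$ lies in the graph of the subdifferential of a closed proper convex function.

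### A.1. Proof of Lemma 1

The use of derivative formulas and Stein identities follows Bellec (2025). The use of permutation symmetry to obtain a coordinatewise monotone map is due, for one vector, to Celentano (2021). Fix an estimator and $\zeta>0$ satisfying (2.2).

*Step 1: Conditioning and smoothing.* Put $y^0=X\beta^0$, and let $\Pi$ be the projection onto the orthogonal complement of $\beta^0$. Given $(\beta^0,y^0,w)$, we can write

$$
X=y^0\beta^{0T}/|\beta^0|^2+\tilde X\Pi,
$$

where $\tilde X$ has independent $N(0,1/n)$ entries. By the law of large numbers and Markov's inequality, we can fix one value of $(\beta^0,y^0,w)$ for each $p$ so that:

* the empirical law of $\beta^0$ tends to $\pi$, and $|\beta^0|^2/p\to E\beta^2$;
* $|y^0|/|\beta^0|\to1$ and $|w|=O(\sqrt p)$;
* the events in A3 and (2.2) have conditional probability tending to one.

From now on only $\tilde X$ is random, and $y$ is fixed.

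Let $f$ be either $\ell(y,\cdot)$ or $\rho$, defined on a space of dimension $N=O(p)$. Its subgradients are bounded by $C_0(\sqrt p+|x|)$. For $\alpha\in(0,1)$, define

$$
f_\alpha(x)=\min_{x'}\Big\{f(x')+\frac{|x-x'|^2}{2\alpha}\Big\},\qquad f^\alpha(x)=Ef_\alpha(x+\alpha Z)+\alpha C_0^2|x|^2,
$$

where $Z\sim N(0,I_N)$. The gradient of $f_\alpha$ is $\alpha^{-1}$-Lipschitz, and $0\le f-f_\alpha\le\alpha C_0^2(p+|x|^2)$. Hence

$$
f(x)-\alpha C_0^2p\le f^\alpha(x)\le f(x)+\alpha N/2+\alpha C_0^2|x|^2.\tag{A.1}
$$

The function $f^\alpha$ is smooth, and $|\nabla f^\alpha(0)|=O(\sqrt p)$. With $\alpha'=2\alpha C_0^2$, its Hessian lies between $\alpha'I$ and $(\alpha'+\alpha^{-1})I$, and equals

$$
\alpha'I+\alpha^{-1}E\{\nabla f_\alpha(x+\alpha Z)Z^T\}.
$$

Bessel's inequality therefore gives the Frobenius bound

$$
|\nabla^2f^\alpha(x)-\nabla^2f^\alpha(x')|\le\alpha^{-2}|x-x'|.\tag{A.2}
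$$

Let $B$ minimize $\ell^\alpha(XB)+\rho^\alpha(B)$. Comparing with the minimizer in A3 and using (A.1), we get $F(B)\le\inf F+C\alpha p$ with probability tending to one, where $C$ does not depend on $\alpha$. Fix $\alpha$ with $C\alpha\le\zeta$. Then

$$
P\big(|\varphi(B)-\beta^0|^2\le rp\big)\to1.\tag{A.3}
$$

*Step 2: Derivatives and concentration.* Set

$$
G=-\nabla\ell^\alpha(XB),\qquad \Gamma=\nabla\rho^\alpha(B)=X^TG,\qquad\tilde B=\Pi B.
$$

Let $C_X$ denote a polynomial in $\|\tilde X\|$ with coefficients independent of $p$. All its moments are bounded. Strong convexity gives $|B|+|G|+|\Gamma|\le C_X\sqrt p$.

Let $D$ and $Q$ be the Hessians of $\ell^\alpha$ and $\rho^\alpha$ at the solution. Regard $X$ also as an operator from $\mathbb R^{p\times K}$ to $\mathbb R^{n\times K}$. Differentiating in a direction $\dot X$ gives

$$
\dot G=-D(\dot XB+X\dot B),\qquad \dot\Gamma=Q\dot B=\dot X^TG+X^T\dot G.
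$$

Thus

$$
\dot G=-V\{\dot XB+XQ^{-1}(\dot X^TG)\},\qquad V=(D^{-1}+XQ^{-1}X^T)^{-1}.\tag{A.4}
$$

The operator $V$ is symmetric, with $C_X^{-1}I\preceq V\preceq CI$. It follows that the derivatives of $G$, $B$, $XB$, and $\Gamma$ have norm at most

$$
C_X(|\dot XB|+|\dot X^TG|)\le C_X\sqrt p\,|\dot X|.\tag{A.5}
$$

Write $\partial_{ij}=\partial/\partial\tilde X_{ij}$. This corresponds to $\dot X=\mathbf e_i\mathbf e_j^T\Pi$, for which $|\dot XB|=|\tilde B_j|$ and $|\dot X^TG|\le|G_i|$. Therefore

$$
\sum_{i,j}E\big(|\partial_{ij}G|^2+|\partial_{ij}B|^2\big)=O(p^2).\tag{A.6}
$$

Let $V_{ii}$ be the $K\times K$ diagonal blocks of $V$, and consider

$$
\hat\Lambda=\frac1n\sum_iV_{ii},\qquad\hat\Sigma=\frac{G^TG}n,\qquad\hat m=\frac{G^Ty^0}{|\beta^0|^2},\qquad\hat a=\frac{B^T\beta^0}{|\beta^0|^2}.
$$

By (A.2) and (A.5), $|\dot V|\le C_X\sqrt p\,|\dot X|$. Each of the four statistics thus has derivative bounded by $C_X|\dot X|$, and variance $O(1/n)$ by the Poincaré inequality. They are also bounded by $C_X$. Along a subsequence, they converge in every $L^q$ to constants $\Lambda,\Sigma,m,a$, with $\Lambda$ symmetric and positive definite.

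The same variance bound holds for $p^{-1}\sum_jf(\beta^0_j,B_j,\Gamma_j)$ when $f$ is Lipschitz. By tightness, along a further subsequence the empirical law of $(\beta^0_j,B_j,\Gamma_j)$ converges weakly in probability to a nonrandom law. Let $(\beta,b,\gamma)$ have this law.

Put $W=VXQ^{-1}\Pi$, with $K\times K$ blocks $W_{ij}$. By (A.4),

$$
d_j:=\frac1n\sum_i\partial_{ij}G_i=-\hat\Lambda\tilde B_j-\frac1n\sum_iW_{ij}G_i.
$$

Each of the $K^2$ matrices formed by taking one fixed entry from every block $W_{ij}$ has operator norm at most $C_X$. The squared norms of the last terms therefore sum over $j$ to at most $C_X|G|^2/n^2$. Consequently,

$$
\sum_jE|d_j+\Lambda\tilde B_j|^2=o(p).\tag{A.7}
$$

*Step 3: Columns of the design.* Let $x^j$ be column $j$ of $\tilde X$, and let $G^{(j)}$ be the conditional expectation of $G$ given the other columns. Put $\xi_j=G^{(j)T}x^j$.

The Poincaré inequality and (A.6) give $\sum_jE|G-G^{(j)}|^2=O(p)$. Applying the second-order Stein identity in $x^j$ to each column of $G-G^{(j)}$ then gives

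$$
\sum_jE|G^Tx^j-\xi_j-d_j|^2=O(1).\tag{A.8}
$$

Given the other columns, $\xi_j$ is $N(0,G^{(j)T}G^{(j)}/n)$. For a uniformly chosen index $j$, this covariance tends to $\Sigma$ in probability. Hence $(\beta_j^0,\xi_j)$ converges in law to $\pi\otimes N(0,\Sigma)$.

We have $\Gamma=\beta^0\hat m^T+\Pi\tilde X^TG$. Since $\tilde X\beta^0$ is independent of $G$,

$$
E|(I-\Pi)\tilde X^TG|^2=E|G|^2/n=O(1).
$$

Also $\tilde B_j=B_j-\hat a\beta_j^0$. Set $\mu=m+\Lambda a$. By (A.7) and (A.8),

$$
\xi^0:=\gamma+\Lambda b-\mu\beta\ \text{ is $N(0,\Sigma)$ and independent of }\beta.\tag{A.9}
$$

*Step 4: Rows of the design.* Fix $c\in\mathbb R^K$, and put $g=Gc$ and $v=\tilde B\Lambda c$. Let $x_i$ be row $i$ of $\tilde X$, and let $v^{(i)}$ be the conditional expectation of $v$ given the other rows. Define $t\in\mathbb R^n$ by $t_i=-x_i^Tv^{(i)}$. Then $Et=0$ and $E|t|^2\le E|v|^2$.

As before, $\sum_iE|v-v^{(i)}|^2=O(p)$. Integration by parts, the Cauchy–Schwarz inequality, (A.6), and (A.7) yield

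$$
Eg^Tt=-\frac1n\sum_iE(\nabla_{x_i}g_i)^Tv^{(i)}=-\sum_jE(c^Td_j)v_j+O(\sqrt p)=E|v|^2+o(p).
$$

Moreover, $Eg^Ty^0=(c^Tm)|\beta^0|^2+o(p)$. Hence

$$
0\le E|g-t-(c^Tm)y^0|^2\le E|g|^2-E|v|^2-(c^Tm)^2|\beta^0|^2+o(p).
$$

Since $v\perp\beta^0$, this says that $E|(c^Tm)\beta^0-v|^2\le E|g|^2+o(p)$. Divide by $p$ and use Fatou's lemma. As $c$ is arbitrary,

$$
E(\mu\beta-\Lambda b)(\mu\beta-\Lambda b)^T\preceq\delta\Sigma.\tag{A.10}
$$

*Step 5: The monotone map.* The function $\rho^\alpha-\alpha'|\cdot|^2/2$ is convex and permutation invariant. For every permutation $\varsigma$ of the rows, it follows that

$$
\sum_j(\Gamma_j-\alpha'B_j)^T(B_{\varsigma(j)}-B_j)\le0.
$$

The pairs $(B_j,\Gamma_j-\alpha'B_j)$ are therefore cyclically monotone. This property passes to the support of a weak limit. By Rockafellar's theorem, there is a closed proper strongly convex $\Psi$ such that $\Lambda^{-1/2}\gamma\in\partial\Psi(\Lambda^{1/2}b)$ almost surely.

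Let $\Phi(u)=\min_x\{\Psi(x)+|u-x|^2/2\}$. This function is strongly convex and has a Lipschitz gradient $h$. Put

$$
u=\Lambda^{1/2}b+\Lambda^{-1/2}\gamma,\qquad\theta=\Lambda^{-1/2}\mu,\qquad\xi=\Lambda^{-1/2}\xi^0,\qquad S=\operatorname{Cov}(\xi).
$$

Then $h(u)=\Lambda^{-1/2}\gamma$, and $u=\theta\beta+\xi$ by (A.9). Inequality (A.10) is now (2.3). The variable $b=\Lambda^{-1/2}\{u-h(u)\}$ is a function of $u$, and $E\{\varphi(b)-\beta\}^2\le r$ by (A.3).

It remains to remove a possible kernel of $S$. Let $\theta'$ be the projection of $\theta$ onto that kernel. By (2.3) and continuity, $\theta'^Th$ vanishes on the support of $u$. This support contains $\theta'x$ for every $x$ in the support of $\pi$. Taking two distinct such points and using strict monotonicity of $h$, we get $\theta'=0$.

We may thus restrict $\Phi$ to the range of $S$. Restore dimension $K$ by adding independent coordinates with $\theta_k=0$, $\sigma_k=1$, and $h_k(u)=u_k$, and rotate to diagonalize $S$. The least error in estimating $\beta$ from $u$ is $\operatorname{mmse}(\theta^TS^{-1}\theta)$, which completes the proof. ∎

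### A.2. Proof of Lemma 2

For fixed $a<1$, the function $\Delta(a,\cdot)$ is an infimum of nondecreasing affine functions on $[a,1]$. It is concave and upper semicontinuous, hence continuous, and it rises from $a$ to $1$. By concavity, it is strictly increasing until it reaches $1$. Also $\Delta(a,e)>e$ for $a<e<1$. Thus $\varepsilon_k$ is unique and $\varepsilon_{k-1}<\varepsilon_k<\delta$. Part (a) follows because $\Delta$ is nonincreasing in $a$.

For every $\lambda$,

$$
\delta\le\varepsilon_k+(\varepsilon_k-\varepsilon_{k-1})\lambda^2+\psi(\lambda),\qquad\psi(\lambda)\le\exp(-\lambda^2/2).
$$

Letting $k\to\infty$ and then $\lambda\to\infty$ shows that $\varepsilon_k\to\delta$. Taking $\lambda^2=2l+2\log l$ and summing over $k\le K$ gives (c).

For (b), let $\lambda$ attain $\Delta(\varepsilon_{k-1},\varepsilon_k)$. Then $\psi(\lambda)\le(\delta-\varepsilon_k)/(1-\varepsilon_k)<\delta$, and

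$$
\Delta_\lambda(\kappa\varepsilon_{k-1},\kappa\varepsilon_k)=\kappa\delta+(1-\kappa)\psi(\lambda)<\delta.\qquad∎
$$

### A.3. Proof of Theorem 1: attainment

**Lemma 3.** *Let $0\le a<e<1$ and $\Delta(a,e)<\delta$. There are $c,M>0$, depending only on $(a,e,\delta)$, with the following property. Let $\mathcal A\subset\mathcal A'\subset\{1,\ldots,p\}$ be nonrandom sets whose relative sizes tend to $a$ and $e$. For nonrandom signs $s_j$, put*

$$
N(x)=\sum_{j\in\mathcal A'\setminus\mathcal A}s_jx_j+\sum_{j\notin\mathcal A'}|x_j|.
$$

*With probability tending to one, $N(x)+M|Xx|_1\ge c\sqrt p\,|x|$ for all $x$.*

*Proof.* The function $N$ is the support function of a box $\mathcal S$. Choose $\lambda,c>0$ with $\sqrt{\Delta_\lambda(a,e)}+\lambda c<\sqrt\delta$, and let $\mathcal T=\{x:|x|=1,\ N(x)\le c\sqrt p\}$. For a standard Gaussian vector $g'$,

$$
\sup_{x\in\mathcal T}g'^Tx\le\operatorname{dist}(g',\lambda\mathcal S)+\lambda c\sqrt p.
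$$

By the law of large numbers, $\operatorname{dist}^2(g',\lambda\mathcal S)/p\to\Delta_\lambda(a,e)$. The supremum is therefore at most $(1-2c_1)\sqrt n$ with probability tending to one, for some $c_1>0$.

Apply the min-max comparison with $\mathcal U=[-1,1]^n$. Take $v_i$ to be $g_i/A$ truncated to $[-1,1]$. For a sufficiently large constant $A$, with probability tending to one we have $g^Tv\ge(1-c_1)\sqrt n\,|v|$, and $|v|/\sqrt n$ is bounded away from zero. It follows that $\min_{\mathcal T}|Xx|_1\ge c_2\sqrt p$ with probability tending to one, for some $c_2>0$.

Since $N(x)\ge-\sqrt p$ on the unit sphere, $M=(1+c)/c_2$ gives the claim on $\mathcal T$. It is immediate for the other unit vectors and extends by homogeneity. ∎

In case (a) of the theorem, take $\kappa=\varepsilon/\varepsilon_K$. In case (b), take any $\kappa\in(0,1)$. Put

$$
e_k=\kappa\varepsilon_k,\qquad t_k=\exp(-Le_k/\varepsilon),
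$$

except that $t_K=0$ in case (a). The sets $\mathcal A_k=\{j:|\beta_j^0|>t_k\}$ have relative sizes tending to $e_k$, and $\mathcal A_0$ is empty.

By Lemma 2(b), we can apply Lemma 3 conditionally on $\beta^0$ to each pair $\mathcal A_{k-1}\subset\mathcal A_k$, with the signs of $\beta^0$. Call the resulting functions $N_k$, and choose common constants $c\le1$ and $M$. These do not depend on $L$. In (3.2), set

$$
\eta=c/4,\qquad T_k=c_kLt_{k-1}.
$$

Let $(\beta_1,\ldots,\beta_K)$ have objective value within $\zeta p$ of the minimum, where $0\le\zeta\le\exp(-L)$. Write $x^k=\beta_k-c_k\beta^0$. Set $q^1=0$ and, for $k\ge2$,

$$
q_j^k=-\operatorname{sign}(c_k\beta_j^0+x_j^{k-1})\,1\{|c_k\beta_j^0+x_j^{k-1}|>T_k\}.
$$

Because $c_{k-1}=2c_k$, this is a subgradient of the $k$th fusion term with respect to $\beta_k$ at $c_k\beta^0$.

Compare the objective with its value when only $\beta_k$ is replaced by $c_k\beta^0$. The next fusion term is Lipschitz in the $\ell_1$ norm, so

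$$
M|Xx^k|_1-2Mc_k|w|_1+|c_k\beta^0+x^k|_1-|c_k\beta^0|_1+q^{kT}x^k\le\eta|x^k|_1+\zeta\eta^{-k}p.
$$

Let $\bar q_j^k=-\operatorname{sign}(\beta_j^0)1\{j\in\mathcal A_{k-1}\}$. Coordinatewise comparison gives

$$
|c_k\beta^0+x|_1-|c_k\beta^0|_1+\bar q^{kT}x\ge N_k(x)-2c_kt_kp.
$$

If $|q^k-\bar q^k|\le c\sqrt p/4$, these inequalities and Lemma 3 imply

$$
|x^k|/\sqrt p\le C\big(t_k+|w|_1/p+\zeta\big),\tag{A.11}
$$

with $C$ independent of $L$ and $\zeta$.

We verify the condition on $q^k$ by induction. It holds for $k=1$. With probability tending to one, $|w|_1/p\le\exp(-L)$, so (A.11) at $k-1$ gives $|x^{k-1}|\le3Ct_{k-1}\sqrt p$. We have $q_j^k=\bar q_j^k$ unless

$$
|x_j^{k-1}|>(L-1)t_{k-1}\qquad\text{or}\qquad t_{k-1}<|\beta_j^0|\le2Lt_{k-1}.
$$

The fraction of such indices is at most $9C^2/(L-1)^2+\log(2L)/L+o_P(1)$. For large $L$ this is less than $c^2/64$, which completes the induction.

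The events used depend only on $(X,\beta^0,w)$. Thus (A.11) holds simultaneously for all near-minimizers, and it also verifies A3. Conditions A1 and A2 are immediate.

In case (a), $t_K=0$, and (A.11) gives the assertions by taking $\zeta=0$ and $\zeta\downarrow0$. In case (b), the risk is at most $C'\exp(-2L\kappa\varepsilon_K/\varepsilon)$. Letting $L\to\infty$ and then $\kappa\uparrow1$ gives the required upper bound on the risk.

### A.4. Proof of Theorem 1: the converse

Let $L\to\infty$ along any sequence. For each $L$, apply Lemma 1 with $r=\mathcal R_K(\pi_{\varepsilon,L},\delta)+\exp(-4L)$. We now use $t_k$ and $e_k$ for the scales of the resulting channels. Define

$$
t_0=\infty,\qquad t_k=\min_{i\le k}\frac{\sigma_i}{|\theta_i|}\in(0,\infty].
$$

Along a subsequence, $P(|\beta|>t_k)\to e_k$, where $0=e_0\le e_1\le\cdots\le e_K\le\varepsilon$. We claim that

$$
\Delta(e_{k-1},e_k)\le\delta\quad\text{whenever }e_k>e_{k-1}.\tag{A.12}
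$$

Fix such a $k$. For large $L$, $t_k=\sigma_k/|\theta_k|$. Put $t=\max\{t_k,\exp(-L)\}$, and consider the events

$$
I_0=\{|\beta|\le t\},\qquad I_\pm=\big\{2Lt\le\pm\beta\le\min(t_{k-1}/L,\,1/2)\big\}.
$$

Changing a positive threshold by a factor of at most $2L$ changes its tail probability by $O(\log L/L)$. Hence

$$
P(I_0)\to1-e_k>0,\qquad P(I_\pm)\to(e_k-e_{k-1})/2>0.
$$

In particular, $t/t_{k-1}\le L^{-2}$ for large $L$.

Define

$$
v=(0,\ldots,0,\theta_k,\ldots,\theta_K)^T,\quad\omega^2=v^TSv,\quad H(u)=v^Th(u)/\omega,\quad Z=v^T\xi/\omega.
$$

Then $Z$ is standard normal and independent of $\beta$. From $\omega\ge|\theta_k|\sigma_k$ and (2.3),

$$
\sigma_k^2/\omega\le t_k,\qquad E\{H(u)-Z\}^2\le\delta,\qquad E\{c^Th(u)\}^2\le4c^TSc\quad(c\in\mathbb R^K).\tag{A.13}
$$

*Step 1: On large coefficients, $H$ is nearly uncorrelated with $Z$.* Let $\chi_0(x)=\min\{1,(x-1)_+\}$ and

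$$
\chi(x)=\chi_0\{|x|/(Lt)\}\,\{1-\chi_0(2|x|)\}.
$$

This cutoff is supported on $Lt\le|x|\le1$ and equals one on $I_\pm$. It satisfies $E\chi(\beta)\to e_k$ and $|\chi'(x)|\le4/|x|$.

Put $q(u)=(Sv)^Th(u)/\omega^2$. By (A.13) and the ordering of the variances,

$$
\{Eq(u)^2\}^{1/2}\le2\sigma_k^2/\omega\le2t_k.
$$

The Jacobian of $h$ is symmetric almost everywhere. Writing $\partial_v$ for a directional derivative, integration by parts in $\xi$ gives

$$
E(\chi HZ)=E(\chi\,\partial_vq)=E(\chi\,\partial_\theta q)-\sum_{i<k}\theta_iE(\chi\,\partial_iq).
$$

For $i<k$, a second integration by parts gives

$$
|\theta_iE(\chi\,\partial_iq)|=|\theta_iE(\chi q\xi_i)|/\sigma_i^2\le2t_k/t_{k-1}\to0.
$$

For the first term, we integrate by parts in $\beta$. On the support of $\chi$, its density is $f(x)=\varepsilon/(2L|x|)$, and $|(\chi f)'|\le5f/(Lt)$. With $\bar q(x)=Eq(\theta x+\xi)$,

$$
|E(\chi\,\partial_\theta q)|=\Big|\int(\chi f)'\bar q\Big|\le\frac{5E|q(u)|}{Lt}\le\frac{10}L.
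$$

Thus $E(\chi HZ)\to0$. Since $\chi$ vanishes on $I_0$, (A.13) implies

$$
\delta\ge e_k+\sum_\pm P(I_\pm)E(H^2\mid I_\pm)+P(I_0)E\{(H-Z)^2\mid I_0\}+o(1).\tag{A.14}
$$

*Step 2: Monotonicity orders the three classes.* For $a\in\{-,0,+\}$, draw $\beta^{(a)}$ from the law of $\beta$ given $I_a$, and draw $\xi^{(a)}$ from the law of $(0,\ldots,0,\xi_k,\ldots,\xi_K)$. Draw $\xi'$ from the law of $(\xi_1,\ldots,\xi_{k-1},0,\ldots,0)$. Make all seven draws independent, and set

$$
u^a=\xi'+v\beta^{(a)}+\xi^{(a)},\qquad H^a=H(u^a),\qquad Z^a=v^T\xi^{(a)}/\omega.
$$

On each class, $|\theta_i\beta|/\sigma_i\le1/L$ for $i<k$. The law of $(u^a,Z^a)$ is therefore within $\sqrt K/L$ in total variation of the law of $(u,Z)$ given $I_a$. By (A.13), $H^a=O_P(1)$ and $h_i(u^a)=O_P(\sigma_k)$ for $i\ge k$.

The three vectors $u^a$ agree in their first $k-1$ coordinates. Monotonicity of $h$ gives

$$
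0\le\{h(u^+)-h(u^0)\}^T(u^+-u^0)=\omega(H^+-H^0)(\beta^{(+)}-\beta^{(0)})+O_P(\sigma_k^2).
$$

Since $\beta^{(+)}-\beta^{(0)}\ge Lt_k\ge L\sigma_k^2/\omega$, we obtain $H^+\ge H^0-o_P(1)$. Similarly, $H^0\ge H^--o_P(1)$.

Pass to a weak limit of $(H^-,H^0,H^+,Z^0)$, keeping the notation. In the limit, $H^-\le H^0\le H^+$, and $Z^0$ is standard normal and independent of $(H^-,H^+)$. Also,

$$
(H^0-Z^0)^2\ge(Z^0-|H^+|)_+^2+(-Z^0-|H^-|)_+^2.
$$

Fatou's lemma in (A.14) now gives

$$
\delta\ge e_k+\frac12\sum_\pm E\big\{(e_k-e_{k-1})(H^\pm)^2+(1-e_k)\psi(|H^\pm|)\big\}\ge\Delta(e_{k-1},e_k).
$$

This proves (A.12).

*Step 3: The risk.* Induction with (A.12) and Lemma 2(a) gives $e_k\le\varepsilon_k$ for every $k$. Fix $a\in(\varepsilon_K/\varepsilon,1)$, and put $x=\exp(-aL)$. Since $P(|\beta|>x)=a\varepsilon>e_K$, eventually $t_K\ge x$. Thus $\theta^TS^{-1}\theta\le K/x^2$.

Revealing $|\beta|$ can only reduce the least mean squared error. The event $x\le|\beta|\le2x$ has probability $\varepsilon\log2/L$, and on it the fair sign is observed with signal-to-noise ratio at most $4K$. Hence, for a constant $c>0$ depending only on $K$ and $\varepsilon$,

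$$
\mathcal R_K(\pi_{\varepsilon,L},\delta)+\exp(-4L)\ge\operatorname{mmse}(K/x^2)\ge cL^{-1}\exp(-2aL).
$$

Every sequence $L\to\infty$ has a subsequence on which this holds. Letting $a\downarrow\varepsilon_K/\varepsilon$ completes the proof. ∎

### A.5. Proof of Theorem 2

Apply Lemma 1 with any $r>\mathcal R_K(\pi,\delta)$. Standardize by putting

$$
a=S^{-1/2}\theta,\qquad Z=S^{-1/2}\xi,\qquad g(z)=S^{-1/2}h(S^{1/2}z).
$$

Then $Z\sim N(0,I_K)$, $\operatorname{mmse}(|a|^2)\le r$, and

$$
E|g(a\beta+Z)-Z|^2\le K\delta.\tag{A.15}
$$

Monotonicity of $h$ becomes

$$
\sum_k\sigma_k^2\{g_k(z)-g_k(z')\}(z_k-z_k')\ge0.\tag{A.16}
$$

We use only the signs of the summands, as in the univalence theory of Gale and Nikaido (1965). This makes the argument independent of the $\sigma_k$.

*Step 1: The map is near the identity on most of a large ball.* Let

$$
\mathcal B=\Big\{z:|z|\le R,\ \max_k|g_k(z)-z_k|>1\Big\}.
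$$

Since $P(\beta=0)\ge1/2$, (A.15) gives $P(Z\in\mathcal B)\le2K\delta$. The standard normal density on the ball is at least $7^{-K/2}\exp(-R^2/2)$. Therefore

$$
2^K\operatorname{vol}(\mathcal B)\le\exp(3K+R^2/2-l)=\frac1{2l}<1.\tag{A.17}
$$

*Step 2: Distant points are rarely mapped well inside the ball.* For $z\in\mathbb R^K$, let $J(z)=\{k:|z_k-g_k(z)|\le2\}$. Call $z$ *exceptional* if

$$
J(z)\ne\{1,\ldots,K\}\qquad\text{and}\qquad|g(z)|\le R-2\sqrt K.
$$

Fix an exceptional $z$, and write $J=J(z)$. Consider the points $z'$ with

$$
z_k'=z_k\quad(k\in J),\qquad z_k'=g_k(z)+s_k\operatorname{sign}\{z_k-g_k(z)\},\ \ 1<s_k<2\quad(k\notin J).
$$

They form a unit cube in the coordinates outside $J$, and all satisfy $|z'|\le R$.

Suppose that one of them is outside $\mathcal B$. If $k\notin J$ and $z_k>g_k(z)$, then $z_k'<z_k$, while $g_k(z')\ge z_k'-1>g_k(z)$. The $k$th summand of (A.16) is thus negative. The same holds when $z_k<g_k(z)$. The summands with $k\in J$ vanish, so (A.16) is violated.

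The whole cube therefore lies in $\mathcal B$. In other words, the section of $\mathcal B$ over $z_J$ has measure at least one. By (A.17), $J$ is not empty. For each nonempty $J$, Fubini's theorem shows that the set of such $z_J$ has measure at most $\operatorname{vol}(\mathcal B)$. Given $\beta$, the density of $(a\beta+Z)_J$ is at most one. Summing over $J$, we obtain

$$
P(a\beta+Z\text{ is exceptional}\mid\beta)\le\frac1{2l}.\tag{A.18}
$$

*Step 3: The cost of a resolved coefficient.* Every nonexceptional $z$ satisfies $|g(z)|\ge\min(R,|z|)-2\sqrt K$. If $|a||\beta|\ge R$ and $a\beta+Z$ is nonexceptional, then

$$
|g(a\beta+Z)-Z|+2|Z|+2\sqrt K\ge R.
$$

Taking conditional $L^2$ norms and using (A.18), we find that on $\{|a||\beta|\ge R\}$,

$$
\big[E\{|g(a\beta+Z)-Z|^2\mid\beta\}\big]^{1/2}\ge R\sqrt{1-1/(2l)}-4\sqrt K\ge R-5\sqrt K.
$$

By (A.15),

$$
P(|a||\beta|\ge R)\le\frac{K\delta}{(R-5\sqrt K)^2}.
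$$

For $t$ as in the theorem, this forces $|a|<R/t$. Hence $r\ge\operatorname{mmse}(R^2/t^2)$, which proves (a).

Letting $t\downarrow0$ in (a) gives $\varepsilon_K^*(\delta)\le K\delta/(R-5\sqrt K)^2$. Theorem 1(a) gives $\varepsilon_K^*(\delta)\ge\varepsilon_K(\delta)$. When $K=o(l)$, both this upper bound and the lower bound in Lemma 2(c) are asymptotic to $K\delta/(2l)$. This proves (b). ∎

## References

Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv preprint.

Bellec, P. C. (2025). Observable adjustments in single-index models for regularized M-estimators with bounded p/n. *Ann. Statist.* **53**.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864-1903.

Bradic, J., Fan, J. and Wang, W. (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. *J. Roy. Statist. Soc. Ser. B* **73**, 325-349.

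Candès, E. J., Wakin, M. B. and Boyd, S. P. (2008). Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.* **14**, 877-905.

Celentano, M. (2021). Approximate separability of symmetrically penalized least squares in high dimensions: Characterization and consequences. *Inf. Inference* **10**, 1105-1165.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50**, 170-196.

Chandrasekaran, V., Recht, B., Parrilo, P. A. and Willsky, A. S. (2012). The convex geometry of linear inverse problems. *Found. Comput. Math.* **12**, 805-849.

Donoho, D. L. (2006). High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. *Discrete Comput. Geom.* **35**, 617-652.

Donoho, D. L. and Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* **22**, 1-53.

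Gale, D. and Nikaido, H. (1965). The Jacobian matrix and global univalence of mappings. *Math. Ann.* **159**, 81-93.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1317**, 84-106.

Khajehnejad, M. A., Xu, W., Avestimehr, A. S. and Hassibi, B. (2015). Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm. *IEEE Trans. Inform. Theory* **61**. arXiv:1111.1396.

Kim, Y., Choi, H. and Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. *J. Amer. Statist. Assoc.* **103**, 1665-1673.

Loureiro, B., Sicuro, G., Gerbelot, C., Pacco, A., Krzakala, F. and Zdeborová, L. (2021). Learning Gaussian mixtures with generalized linear models: Precise asymptotics in high-dimensions. *Adv. Neural Inf. Process. Syst.* **34**.

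Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.

Shin, S., Fine, J. and Liu, Y. (2016). Adaptive estimation with partially overlapping models. *Statist. Sinica* **26**, 235-253.

Stojnic, M. (2009). Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666.

Tan, B., Yang, A. and Rush, C. (2026). Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. *Proc. 28th Conference on Learning Theory*, 1683-1709.

Vaswani, N. and Lu, W. (2010). Modified-CS: Modifying compressive sensing for problems with partially known support. *IEEE Trans. Signal Process.* **58**, 4595-4607.

Wang, Y. and Yin, W. (2010). Sparse signal reconstruction via iterative support detection. *SIAM J. Imaging Sci.* **3**, 462-491.

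Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* **36**, 1509-1533.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Ann. Statist.* **36**, 1108-1126.
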